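# Active Defense of a Surface Target in Restricted Waters: When the Dominant-Region Test Is Exact and How Far It Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the three-dimensional target–attacker–defender (TAD) game of Zhao, Ji and Zhao, a surface target escapes by beating the attacker to a point that the defender covers. This article asks whether that test still decides the game when the target is confined to a sea with coasts, over which the attacker and an equally fast defender fly freely. Point capture is assumed, and every win obtained persists for sufficiently small capture radii. First, the test is proved exact on every closed convex sea. Next, it is shown to fail, for every target speed ratio $\gamma\in(0,1)$, on every nonconvex polygonal sea and on every bounded nonconvex sea without islands. Finally, the largest possible failure is determined. The target can be late at every covered point by any factor below $\Lambda(\gamma)$ and still escape on a suitable sea, and no sea permits a factor above $\Lambda(\gamma)$. Here $\Lambda(\gamma)$ is the value of a one-player control problem. It equals $1+(2+o(1))\gamma^2$ as $\gamma\to0$ and $(2+o(1))/(1-\gamma)$ as $\gamma\to1$. Every nonconvex polygonal sea attains the first of these laws.

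## I. Introduction

A coastline stops a ship but not a missile. When a target ($T$) is pursued by an airborne attacker ($A$) and protected by an airborne defender ($D$), capes, islands and channels constrain only one of the three players.

Two bodies of work bear on this situation. The first solves the TAD game with Isaacs' simple motion [2] and no obstacles. For point capture in the plane, Garcia, Casbeer and Pachter [3], [4] and Liang et al. [5] showed that the winner is found by comparing the Apollonius circle of $T$–$A$ with the bisector of $D$–$A$. Li et al. [6] placed a pursuer in space and its evader on a plane. Zhao, Ji and Zhao [1] then treated a surface target with two airborne players and capture radii. In their solution on the surface, $T$ runs straight through the trace of the interception surface. Their target may use the whole plane.

The second concerns what dominant regions guarantee. Without obstacles, a pursuer can confine an evader to any neighborhood of the initial Apollonius disk [7]. Oyler et al. [8] constructed dominant regions among obstacles, including obstacles that affect the players unequally, and applied them to a three-player game. Huang et al. [9] observed that these regions describe open-loop play, and gave a two-player example in which no nonanticipative pursuer enforces them. Yan et al. [10] gave sufficient winning conditions for reach–avoid games among polygons. These works neither identify the seas on which the TAD test is exact nor bound its error elsewhere.

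This article does both for point capture, the first within two broad classes of seas. The source of the error is a feint. If $D$ flies toward a point that $T$ could reach, $A$ must follow, and meanwhile $T$ gains on another route. Three results are obtained.

1. Beyond the open plane of [1], [3]–[5], the test is proved exact on every closed convex sea, with an explicit attacker strategy that captures in finite time.
2. Whereas [9] gives an example with an obstructed pursuer, the test is shown to fail for an unobstructed attacker on every nonconvex sea that is polygonal, or bounded and free of islands.
3. The largest error over all seas is identified by matching upper and lower bounds at every speed ratio. Its leading constants are found for slow and for fast targets.

Section II sets up the game and the test. Section III studies exactness, Section IV finds the largest error, and Section V concludes.

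## II. Problem Formulation

### A. Game Model

Let $\mathcal S=\{z=0\}$ and $\mathcal H=\{z\ge0\}$ in $\mathbb R^3$. A *sea* is a closed set $\Omega\subset\mathcal S$ in which any two points are joined by a rectifiable path. Let $d_\Omega$ be its shortest-path distance. By the Arzelà–Ascoli theorem, shortest paths exist and $d_\Omega$ is lower semicontinuous. A sea is *polygonal* if it is a finite union of closed convex polygons, which may be unbounded or degenerate.

The players $A$ and $D$ move in $\mathcal H$ with speed at most $1$. The target moves in $\Omega$ with speed at most $\gamma\in(0,1)$. Unlike in [1], the players may slow down. The letters $A,D,T$ also denote positions, and the initial state $\mathbf x=(A_0,D_0,T_0)$ has $A_0\ne D_0$ and $A_0\neq T_0$. Strategies are nonanticipative: the path of one side up to time $t$ depends only on the path of the other side up to time $t$.

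**Definition 1.** *$A$ wins* if, for some $r>0$, it has a strategy that always reaches $A=T$ in finite time, with $|A-D|>r$ until then. *The $D$–$T$ team wins* if, for some $R>0$, it has a strategy that always keeps $|A-T|>R$ up to and including the first time at which $A=D$, or forever if there is none.

The winner therefore also wins for all sufficiently small capture and interception radii, where "small" depends on the state.

The two sides cannot both win. If they did, delay the path of $A$ by a positive time smaller than $\min\{r,R\}$. The two strategies then determine a play step by step, and in it $A$ comes within $R$ of $T$ without meeting $D$.

### B. Dominant-Region Test

For $p\in\mathcal S$, let $d_A$, $d_D$ and $d_T$ be its Euclidean distances to the players. The point $p$ is *covered* if $d_D\le d_A$. A point $p\in\Omega$ is a *refuge with margin* $\mu>0$ if
$$d_A(p)\ge\max\{d_D(p),\,d_\Omega(T,p)/\gamma\}+\mu .$$

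**Lemma 1.** Given a refuge with margin $\mu$, the team can keep $|A-T|\ge\mu/2$ up to interception.

*Proof.* Let $T$ run to $p$ along a shortest path, of length $l$, and stop. For $t\le l/\gamma$,
$$|A-T|\ge |p-A_0|-t-(l-\gamma t)\ge\mu .$$
Let $D$ use the classical mirror strategy: it reflects $A$ in the plane bisecting $A_0D_0$, and replaces the resulting height by its absolute value. Then $A$ meets $D$ on reaching this plane. Every point on the side of $A_0$ is at distance at least $(|p-A_0|-|p-D_0|)/2\ge\mu/2$ from $p$. ∎

**Definition 2.** The *lateness* of a state is
$$\lambda(\mathbf x)=\inf\Bigl\{\frac{d_\Omega(T,p)}{\gamma\,d_A(p)}\Bigm| p\in\Omega\text{ is covered}\Bigr\},\qquad\inf\emptyset=\infty .$$
The test is *exact* on $\Omega$ at the ratio $\gamma$ if $A$ wins from every state with $\lambda>1$.

**Remark 1.** For $\Omega=\mathcal S$, the inequality $\lambda<1$ says that the crossing payoff $\gamma d_A-d_T$ is positive at a covered point. This is the escape criterion of [1, Thm. 2(ii), Cor. 3] with zero radii. On any sea, $\lambda>1$ implies that every announced route loses, since $A$ can fly straight to $T$ and meet it before it reaches a covered point.

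**Problem 1 (Exactness).** On which seas is the test exact?

**Problem 2 (Largest error).** Let $\Gamma_\Omega(\gamma)$ be the supremum of $\lambda(\mathbf x)$ over the states from which the team wins. How large can $\Gamma_\Omega(\gamma)$ be?

## III. Exactness of the Test

### A. Convex Seas

Fix $\theta\in(\gamma^2,1)$ and $\kappa_0>0$. For a parameter $s\ge0$, put
$$\Psi_s(p)=d_D^2-d_A^2+\kappa(s)\,(d_T^2-\theta d_A^2),\qquad \kappa(s)=\kappa_0e^{ks},\qquad k=\sqrt{1-\gamma^2/\theta}.$$
Let $Q$ minimize $\Psi_s$ over a set $\mathcal F$ of one of two kinds:

- (a) $\mathcal F\subset\mathcal S$ is a fixed closed convex set in which $T$ moves.
- (b) $T$ moves on a line $L\subset\mathcal S$ with $A_0\notin L$, and $\mathcal F=\{p\in L\mid d_T\le\gamma d_A\}$.

The attacker flies toward $Q$ at unit speed:
$$\frac{dA}{ds}=Q-A,\qquad \frac{dt}{ds}=|Q-A| .\tag{1}$$

**Lemma 2.** System (1) defines a nonanticipative strategy, and for each $s$ the time $t(s)$ is bounded uniformly over all plays. If $m_0=\min_{\mathcal F}\Psi_0>0$, then for all $s\ge0$,
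$$\min_{\mathcal F}\Psi_s\ge m_0e^{-s},\tag{2}$$
$$|A-D|\ge\max\Bigl\{\sqrt{\tfrac{\theta\kappa_0}{1+\theta\kappa_0}\,m_0e^{-s}},\ \bigl(\sqrt{1+\theta\kappa(s)}-1\bigr)|A-T|\Bigr\}.\tag{3}$$

*Proof.* On $\mathcal S$, we have $\Psi_s=\kappa(1-\theta)|p-Z|^2+\text{const}$, where $Z$ is the horizontal projection of
$$\frac{D-A+\kappa(T-\theta A)}{\kappa(1-\theta)}.$$
Thus $Q$ is the point of $\mathcal F$ nearest to $Z$.

In case (b), the distance from $A$ to $L$ is proportional to $e^{-s}$ and stays positive. The convex quadratic $G=d_T^2-\gamma^2d_A^2$ on $L$ is then negative at $T$. Its two roots, which are the ends of $\mathcal F$, are therefore simple and smooth in the positions.

In both cases $Q$ is locally Lipschitz in the positions. Also $|Q-T|\le|Z-T|$, because $T\in\mathcal F$. Given the Lipschitz paths $D(t)$ and $T(t)$, (1) is thus a locally Lipschitz system for $(A,t)$ with linear growth. Uniqueness and Gronwall's inequality give the first claim. The path stays in $\mathcal H$ because $Q\in\mathcal S$.

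Let $\partial_s$ denote differentiation along the play with $p$ fixed. At $p=Q$, for almost every $s$,
$$\partial_sd_A^2=-2d_A^2,\qquad \partial_sd_D^2\ge-2d_Dd_A,\qquad \partial_sd_T^2\ge-2\gamma d_Td_A .$$
Hence
$$\partial_s\Psi+\Psi\ge(d_D-d_A)^2+\kappa\bigl[(1+k)d_T^2-2\gamma d_Td_A+\theta(1-k)d_A^2\bigr]\ge0,$$
since $\theta(1-k^2)=\gamma^2$ makes the bracket a square.

Let $m(s)=\Psi_s(Q(s))$. In case (a), and at interior points in case (b), minimality gives $m'=\partial_s\Psi$.

At an end of $\mathcal F$ in case (b), we have $\partial_p\Psi=-\nu\,\partial_pG$ with $\nu\ge0$. The function $G(Q(s))$ is at its maximum $0$, so its total derivative vanishes. Therefore $m'=\partial_s\Psi+\nu\,\partial_sG$, where $\partial_sG\ge2\gamma d_A(\gamma d_A-d_T)=0$.

In all cases $m'\ge-m$, which proves (2). Taking $p=T$ in (2) gives
$$|D-T|^2\ge(1+\theta\kappa)|A-T|^2+m_0e^{-s}.$$
Both bounds in (3) now follow from $|A-D|\ge|D-T|-|A-T|$, the first by the Cauchy–Schwarz inequality. ∎

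**Theorem 1 (Convex seas).** Let $\Omega$ be convex. If $\lambda>1$, then $A$ wins. If $\lambda<1$ and some point of $\Omega$ is strictly closer to $D$ than to $A$, then the team wins.

*Proof.* Let $\lambda>1$, and choose $\theta\in(\gamma^2,1)$ with $\sqrt\theta<\gamma\lambda$. On $\mathcal S$, the function $f_1=d_D^2-d_A^2$ is affine, and $f_2=d_T^2-\theta d_A^2$ is convex and coercive. Their maximum is positive on $\Omega$, so it has a positive minimum $\mu$.

By Lagrange duality, $\omega f_1+(1-\omega)f_2\ge\mu$ on $\Omega$ for some $\omega\in[0,1]$. As $f_2(T_0)\le0$, we have $\omega>0$. Since $f_2$ is bounded below, any $\kappa_0$ slightly larger than $(1-\omega)/\omega$ gives $m_0>0$.

Let $A$ use (1) with $\mathcal F=\Omega$ up to a fixed $s_1$ such that $\sqrt{1+\theta\kappa(s_1)}-1\ge4/(1-\gamma)$. It then switches to pure pursuit, which takes at most the time $|A-T|/(1-\gamma)$. By (3), the distance $|A-D|$ has a uniform positive lower bound in the first phase and loses at most half of its value in the second. Hence $A$ wins.

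If $\lambda<1$, some covered point has $d_T<\gamma d_A$. Moving it slightly toward a point of $\Omega$ with $d_D<d_A$ gives a refuge, and Lemma 1 applies. ∎

**Remark 2.** The radius $r$ in this proof depends only on $\gamma,\theta,\kappa_0$ and $m_0$, and $m_0$ is continuous in the state. The proof also applies when $A_0=T_0$. By a finite cover, one radius $r$ serves any compact set of states with $\lambda>1$.

### B. Nonconvex Seas

The next lemma makes the feint precise. Let $a:[0,\tau]\to\mathcal H\cap\{y<0\}$ be a unit-speed polygonal path, each leg of which points at a point of the $x$-axis. Write $q(t)$ for this aim point, using the incoming leg at a corner. Let $\bar a$ be the mirror image of $a$ in the plane $y=0$.

**Lemma 3.** Fix such a path $a$, a point $p^*\in\mathcal S\cap\{y>0\}$ and $c>0$. For all sufficiently small $\varepsilon>0$, the following holds on every sea containing $p^*$. Suppose that $T$ has a path such that:

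1. $|T(t)-a(t)|\ge c$ for all $t$;
2. for each $t\in(0,\tau]$, some $q'\in\Omega$ satisfies $|q'-q(t)|\le\varepsilon$ and $d_\Omega(T(t),q')\le\gamma(|q(t)-a(t)|+\varepsilon)$;
3. $d_\Omega(T(\tau),p^*)\le\gamma|p^*-a(\tau)|-c$.

Then the team wins from $A_0=a(0)$, $D_0=\bar a(0)+(0,\varepsilon,0)$, $T_0=T(0)$. At this state, the covered points are those with $y\ge\varepsilon/2$.

*Proof.* Subdivide $a$ into legs $[t_{j-1},t_j]$ of duration at most $c/4$. Put $q_j=q(t_j)$ and $\rho_j=|q_j-a(t_j)|$. Let $T$ follow its path, and let $D$ follow $\bar a+(0,\varepsilon,0)$.

Suppose that $|A(t_j)-q_j|\ge\rho_j+4\varepsilon$ for some $j$. At the point $q'$ of condition 2,
$$d_A\ge\rho_j+3\varepsilon,\qquad d_D\le\rho_j+2\varepsilon,\qquad d_\Omega(T,q')/\gamma\le\rho_j+\varepsilon .$$
Thus $q'$ is a refuge with margin $\varepsilon$. At the first such $j$, the team switches to Lemma 1.

Until then, with $e_j=|A(t_j)-a(t_j)|$, the point $A(t_j)$ lies in both closed balls
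$$B\bigl(a(t_{j-1}),\,t_j-t_{j-1}+e_{j-1}\bigr)\quad\text{and}\quad B(q_j,\,\rho_j+4\varepsilon).$$
For $e_{j-1}=\varepsilon=0$, these balls meet only at $a(t_j)$. By induction over the finitely many legs, all $e_j$ tend to $0$ with $\varepsilon$, uniformly over the plays.

Take $\varepsilon$ so small that every $e_j<c/4$. Before the switch, $|A-a|<3c/4$, and so $|A-T|>c/4$. Suppose that no switch has occurred by the time $\tau$. Then condition 3 and $|p^*-\bar a(\tau)|<|p^*-a(\tau)|$ make $p^*$ a refuge with margin $\varepsilon$, for small $\varepsilon$. Lemma 1 completes the proof. ∎

**Theorem 2 (Failure of the test).** Suppose that some linear function has a local maximum on $\Omega$, not necessarily strict, that is not global. Then for every $\gamma\in(0,1)$, the team wins from some state with $\lambda>1$.

*Proof.* Choose coordinates in which the function is $y$ and the local maximum is at the origin. The set $\Omega^+=\Omega\cap\{y>0\}$ is nonempty and lies at a distance $\varrho>0$ from the origin. Let $\mathbf e=(0,-1,1)/\sqrt2$ and
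$$g(\ell)=\sup_{p\in\Omega^+}\bigl[\gamma|p-\ell\mathbf e|-d_\Omega(0,p)\bigr].$$
The bracket is at most $\gamma\ell-(1-\gamma)|p|$. Thus $g$ is finite and continuous, $g(0)<0$, and $g(\ell)\to\infty$. Let $\ell_0$ be its first positive zero, and put $\tau=\min\{\ell_0/4,\varrho\}$.

Consider
$$\gamma\bigl(|p-(\ell-\tau)\mathbf e|+\tau-|p-\ell\mathbf e|\bigr)\tag{4}$$
for $\ell\in[\ell_0/2,\ell_0]$ and $p\in\mathcal S$ with $\varrho\le|p|\le(\gamma\ell_0+1)/(1-\gamma)$. Such a point $p$ is not on the line $\mathbb R\mathbf e$, so (4) is positive. By compactness, it is at least $2c$ for some $0<c\le\min\{1,\ell_0/6\}$.

Choose $\ell\in(\ell_0/2,\ell_0)$ and $p^*\in\Omega^+$ for which the bracket in $g$ exceeds $-c$. Then $p^*$ lies in the range above. Let $a(t)=(\ell-t)\mathbf e$, and let $T$ run from the origin along a shortest path toward $p^*$.

Condition 1 of Lemma 3 holds because $a$ has height at least $c$. Condition 2 holds with $q'=0$, because $t\le\ell-t$. Condition 3 follows from the bound on (4). Hence the team wins.

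Every covered point of $\Omega$ lies in $\Omega^+$, where $d_\Omega(0,p)\ge\gamma d_A+|g(\ell)|$. As $|p|\to\infty$, the ratio $d_\Omega/(\gamma d_A)$ has lower limit at least $1/\gamma$. Therefore $\lambda>1$. ∎

Call a point a *cape* if $\Omega$ coincides near it with a cone that has three properties in suitable orthonormal coordinates centered there:

- it contains the negative $x$-axis;
- it lies in $\{y\le0\}$ near each point of that open half-axis;
- it contains a point with $y>0$.

**Corollary 1.** Let $\Omega$ be polygonal, or let it be bounded with $\mathcal S\setminus\Omega$ connected. For each $\gamma\in(0,1)$, the test is exact if and only if $\Omega$ is convex. Moreover, every nonconvex polygonal sea has a cape.

*Proof.* By Theorem 1, only nonconvex seas need to be treated.

Let $\Omega$ be polygonal. A closed, connected and locally convex subset of the plane is convex, by the Tietze–Nakajima theorem [11]. Hence $\Omega$ coincides near some point with a nonconvex finite union $\Sigma$ of closed sectors.

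Take a maximal sector of $\Sigma$, possibly a ray. Each of its two sides determines an open half-plane on its outer side. If both half-planes missed $\Sigma$, then $\Sigma$ would be a sector of angle at most $\pi$ or a line, and thus convex. One side therefore exhibits a cape. At a point of this side near the cape, $y$ has a local maximum that is not global, and Theorem 2 applies.

Now let $\Omega$ be bounded with connected complement. The boundary of its convex hull is not contained in $\Omega$, since otherwise it would separate the complement. Put the origin at a boundary point outside $\Omega$, with $\Omega\subset\{y\le0\}$. Then $\Omega$ contains points $(-b_1,0)$ and $(b_2,0)$ with $b_1,b_2>0$. It also misses $\{0\}\times[-\delta,0]$ for some $\delta>0$.

For $0<\varepsilon<\delta/b_1$, maximize $y+\varepsilon x$ over $\Omega\cap\{x\le0,\ y\ge-\delta\}$. A maximizer has $x<0$ and $y>-\delta$, so it is a local maximizer on $\Omega$. Its value is below the value at $(b_2,0)$, and Theorem 2 applies. ∎

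The last argument is the usual one for sets with the two-piece property; see [12].

**Example 1.** Let the land be the quadrant $\{x<0,\ y>0\}$, and let $\gamma=1/2$. Take
$$T_0=(-27,0,0),\qquad A_0=(0,-28.8,38.4),\qquad D_0=(0,28.8+\varepsilon,38.4).$$
The target needs the time $54$ to reach the cape and the attacker needs $48$, so $\lambda\ge9/8$.

Let $a$ head for $q=(-36,0,0)$ for the time $20$, while $T$ runs toward the cape. Then $T$ is at $(-17,0,0)$. It needs the time $38$ to reach $q$, against $40$ from $a(20)$. It needs $34$ to reach the cape, against $\sqrt{1168}>34$. By Lemma 3, with $p^*$ just beyond the cape, the team wins for small $\varepsilon$.

## IV. Largest Error of the Test

### A. Lures

Repeated feints lead to a one-player problem in a half-plane. The attacker is at $(x,h)$, where $h$ is its distance from a line, and the target is at $(\eta,0)$. The attacker always heads for a point of the line that the target can reach no later than it does.

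**Definition 3.** A *lure* is a pair of Lipschitz functions $x(h),\eta(h)$ on $[h_1,1]$, where $0<h_1<1$, such that $x(1)=0$ and, almost everywhere,
$$|x+hu-\eta|\le\gamma hU,\qquad \Bigl|\frac{d\eta}{dh}\Bigr|\le\gamma U,\qquad\text{where } u=-\frac{dx}{dh},\quad U=\sqrt{1+u^2}.\tag{5}$$
Its *duration* is $\tau=\int_{h_1}^1U\,dh$, and its *ratio* is $\tau/\sqrt{1+\eta(h_1)^2}$. The supremum of the ratios is $\Lambda(\gamma)$.

Put $h=e^{-s}$, $\xi=(\eta-x)/h$ and $X=\sqrt{1+\xi^2}$, and let a prime denote $d/ds$. Then (5) is equivalent to the following system with controls $v,w\in[-\gamma,\gamma]$:
$$\xi=u+wU,\qquad \xi'=(v+w)U,\qquad x'=hu,\qquad\eta'=vhU,\qquad t'=hU.\tag{6}$$
The first equation determines $u$ as a smooth function of $(\xi,w)$ that is Lipschitz in $\xi$, and it gives
$$\frac1U=\frac{\sqrt{X^2-w^2}+w\xi}{X^2}.\tag{7}$$
A lure is *simple* if $x(h)$ is piecewise linear and $v=\pm\gamma$ with finitely many switches.

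**Lemma 4.**

(i) Along a lure, the distance $hX$ between the two players decreases at a rate of at least $1-\gamma$ per unit time.

(ii) The ratio of any lure is a limit of ratios of simple lures. If $v=w=\gamma$, these can be chosen with $v=\gamma$ and $w>0$.

*Proof.* (i) By (6),
$$-\frac{d(hX)}{dt}=\frac{1+u\xi-v\xi U}{UX}.$$
Now $1+u\xi=U(U+wu)>0$, and $(1+u\xi)^2=U^2X^2-(\xi-u)^2\ge U^2(X^2-\gamma^2)$. By concavity,
$$\sqrt{X^2-\gamma^2}\ge\sqrt{\gamma\xi^2+(1-\gamma)X^2}\ge\gamma|\xi|+(1-\gamma)X,$$
which proves the claim.

(ii) Approximate $w$ in $L^1$ by a continuous control with $\max|w|<\gamma$. Use a positive constant if $w=\gamma$. By Gronwall's inequality, the ratio changes arbitrarily little. Now $u$ is continuous, and the first inequality of (5) is uniformly strict.

A fine piecewise-linear interpolation of $x(h)$ changes $x$, $u$ and $U$ uniformly little. Finally, replace $v$ by a control $\pm\gamma$ with the same mean on each cell of a fine partition, and recompute $\eta$ from $\eta'=vhU$. This changes $\eta$ uniformly little, so the strict inequalities persist. ∎

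### B. Sharp Bound

**Theorem 3 (Largest error).** Let $\gamma\in(0,1)$.

(i) On every sea, $A$ wins from every state with $\lambda>\Lambda(\gamma)$.

(ii) For every $\Lambda'<\Lambda(\gamma)$, there are a sea, consisting of a finite tree of segments, and a state with $\lambda>\Lambda'$ from which the team wins.

Hence $\sup_\Omega\Gamma_\Omega(\gamma)=\Lambda(\gamma)$.

*Proof.* (i) The attacker first guards a line, and it switches to the open-sea strategy when that strategy wins with a fixed margin.

Let $Y=d_D^2-d_A^2$, an affine function on $\mathcal S$, and let $Y_0$ be this function at the initial state. Since $\lambda>0$, we have $Y_0(T_0)>0$. If $Y_0$ is constant, no point of $\mathcal S$ is covered, and Theorem 1 applies to the sea $\mathcal S$.

Otherwise, let $L=\{Y_0=\varepsilon\}$ for a small $\varepsilon\in(0,Y_0(T_0))$ with $A_0\notin L$. Let $\bar T$ be the orthogonal projection of $T$ onto $L$. Fix $\tau_0$ with $\tau_0\ge|A_0-\bar T_0|/(1-\gamma)$ for all these $\varepsilon$. If $\varepsilon$ is small enough, then
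$$d_\Omega(T_0,p)>\gamma\min\{\tau_0,\ \Lambda(\gamma)|p-A_0|\}\qquad\text{for all }p\in\Omega\cap L.\tag{8}$$
Indeed, violating points would be bounded. A limit of them as $\varepsilon\to0$ would be covered, and lower semicontinuity would give $\lambda\le\Lambda(\gamma)$.

Let $A$ use case (b) of Lemma 2 against $\bar T$, with $\theta=\gamma$. Since $Y_0=\varepsilon$ on $L$, a small $\kappa_0$ gives $0<m_0\le\varepsilon$. Fix $s_1$ such that
$$\sqrt{1+\theta\kappa(s_1)}-1\ge8/(1-\gamma)^2 .$$
By (3), $|A-D|\ge r_0$ on $[0,s_1]$ for a constant $r_0>0$.

In the plane through $A_0$ and $L$, the motion of $A$ and $\bar T$ is a scaled lure. If $T$ were at $p\in L$ at a time $t$ of this phase, Definition 3 and Lemma 4(i) would give $t\le\min\{\tau_0,\Lambda(\gamma)|p-A_0|\}$. This contradicts (8). So $T$ stays in $\{Y_0>\varepsilon\}$.

Let $\mathcal E_s=\{p\in\mathcal S\mid d_T\le\gamma d_A\}$ be the Apollonius disk of the true target, and fix $0<\mu<\min\{m_0e^{-s_1},\,r_0^2/2\}$. We claim that
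$$\min_{\mathcal E_s}Y\ge\mu\quad\text{for some }s\in[0,s_1].\tag{9}$$

Suppose not. Then $N_s=\{p\in\mathcal E_s\mid Y(p)\le\mu\}$ is nonempty, compact and convex for every $s\le s_1$. We have $\mathcal E_s\cap L\subset\mathcal F$, and $Y\ge\Psi_s>\mu$ on $\mathcal F$. Hence $N_s$ misses $L$.

The parameters $s$ for which $N_s$ meets $\{Y_0\le\varepsilon\}$, and those for which it meets $\{Y_0\ge\varepsilon\}$, form two disjoint closed sets covering $[0,s_1]$. The first contains $0$, so it is the whole interval. Since $T\in\mathcal E_{s_1}$ lies on the other side of $L$, the disk $\mathcal E_{s_1}$ contains a point $q\in L$.

At $s_1$, we then have $|q-A|\le|A-\bar T|/(1-\gamma)$ and $|A-T|\le2|q-A|$. By (3), every $p\in\mathcal E_{s_1}$ satisfies
$$d_A(p)\le\frac{|A-T|}{1-\gamma}\le\frac{2|A-\bar T|}{(1-\gamma)^2}\le\frac{|A-D|}4 .$$
Thus $Y(p)\ge|A-D|^2/2>\mu$ on $\mathcal E_{s_1}$. This contradiction proves (9).

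At the first $s$ satisfying (9), the lateness with respect to the open sea $\mathcal S$ exceeds $1$. The attacker now switches to Theorem 1 for $\mathcal S$. The possible switching states lie in a compact set on which $\min_{\mathcal E}Y\ge\mu$, so Remark 2 supplies a common radius $r$. Hence $A$ wins.

(ii) By Lemma 4(ii), take a simple lure with ratio above $\Lambda'$. Let $\eta_0,\dots,\eta_n$ be the initial point, the turning points and the final point of its target. Then $\sum_j|\eta_j-\eta_{j-1}|=\gamma\tau$. Choose $0<\ell\le\gamma h_1/3$ such that
$$\tau\big/\sqrt{\eta_n^2+(1+\ell)^2}>\Lambda' .\tag{10}$$
Let $I$ be a compact interval containing all $\eta_j$ and all aim points. For $\delta>0$, form a sea from:

- the lanes $I\times\{-(n+1-j)\delta\}$, for $j=1,\dots,n$;
- a link at $x=\eta_j$ between lanes $j$ and $j+1$, for $j<n$;
- a spur at $x=\eta_n$ from lane $n$ to $p^*=(\eta_n,\ell)$.

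Let $a=(x,-h,0)$, parametrized by time. Let $T$ start at $x=\eta_0$ on lane $1$ and run toward $p^*$ at full speed. Its abscissa stays within $n\delta$ of that of the target in the lure, and it is always within $\delta$ of a lane along the tree.

Take for $q'$ the point of that lane with the abscissa of the aim point. By (5),
$$|q'-q(t)|\le n\delta,\qquad d_\Omega(T(t),q')\le\gamma|q(t)-a(t)|+(n+1)\delta .$$
Moreover, $|T-a|\ge h_1-n\delta$ and $d_\Omega(T(\tau),p^*)=n\delta+\ell$.

Fix $\varepsilon$ from Lemma 3 for $c=\gamma h_1/3$. For small $\delta$, all three conditions hold, and the team wins. The covered points of the sea lie on the spur, and every route to them has length at least $\gamma\tau$. By (10), $\lambda>\Lambda'$. ∎

**Remark 3.** Lateness is invariant under scaling. The examples in (ii) can therefore be magnified until the team wins with any prescribed radii $R,r>0$ of [1].

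### C. Slow and Fast Targets

**Theorem 4 (Size of the error).** For every $\gamma\in(0,1)$, we have $\Lambda(\gamma)\le1+2/(1-\gamma)$. Moreover,
$$\Lambda(\gamma)=1+(2+o(1))\gamma^2\quad(\gamma\to0),\qquad \Lambda(\gamma)=\frac{2+o(1)}{1-\gamma}\quad(\gamma\to1).$$

*Proof.* Write $\mathbb E f=\int_0^\infty f e^{-s}\,ds$. Continue a lure to $s=\infty$ with $v=w=0$, so that $T$ stops and $A$ flies straight to it. The players meet at the abscissa $\mathbb Eu=\eta(h_1)$ at the time $\mathbb EU\ge\tau$. Hence the ratio is at most
$$\mathbb EU\big/\sqrt{1+(\mathbb Eu)^2}.\tag{11}$$
Conversely, for controls on $[0,\infty)$ with $h\xi\to0$, the ratios of the truncated lures tend to (11).

*Upper bound for all $\gamma$.* Let $s_1\le\infty$ be the first zero of $\xi$. By symmetry, assume that $\xi>0$ before it. There $u>-\gamma U$, and $U^2-u^2=1$ gives
$$U-u\le\sqrt{\frac{1+\gamma}{1-\gamma}}\le\frac2{1-\gamma}.$$
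By Lemma 4(i), the time remaining at $s_1$ is at most $e^{-s_1}/(1-\gamma)$. Since $U-u\le2U$,
$$\mathbb EU-\mathbb Eu\le\frac{2(1-e^{-s_1})}{1-\gamma}+\frac{2e^{-s_1}}{1-\gamma}=\frac2{1-\gamma}.$$
Thus (11) is at most $1+2/(1-\gamma)$.

*Lower bound as $\gamma\to1$.* Fix $N>0$, start at $\xi=-N$, and use three stages:

1. Take $(v,w)=(-\gamma,\gamma)$ until $h=\beta$, where $\beta$ is chosen below.
2. Take $(v,w)=(\gamma,\gamma)$ until $\xi=N$.
3. Take $(v,w)=(\gamma,-\gamma)$ from then on.

In the first and third stages, $\xi$ is constant, and $u=-\bar u$ and $u=\bar u$, respectively. Here $\bar u-\gamma\sqrt{1+\bar u^2}=N$, so $\bar u=(N+o(1))/(1-\gamma)$.

The second stage displaces $A$ by $\beta J$, where $J$ does not depend on $\beta$ and $|J|\le\int U\,ds=N/\gamma$. By (7), its length in $s$ is
$$\Delta=\int_{-N}^N\frac{d\xi}{2\gamma U}\ \longrightarrow\ \int_0^N\frac{\xi\,d\xi}{1+\xi^2}=\tfrac12\ln(1+N^2).$$
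We have $\mathbb Eu=-(1-\beta)\bar u+\beta(J+e^{-\Delta}\bar u)$. This vanishes for a value of $\beta$ with $1-\beta\to1/(1+\sqrt{1+N^2})$.

The attacker then flies out and back, so (11) is at least
$$2(1-\beta)\bar u=\Bigl(\frac{2N}{1+\sqrt{1+N^2}}+o(1)\Bigr)\frac1{1-\gamma}.$$
Letting $N\to\infty$ gives the constant $2$.

*Upper bound as $\gamma\to0$.* Since $|U-X|\le|u-\xi|\le\gamma U$, we have $U\le X/(1-\gamma)$. With $b=2\gamma/(1-\gamma)$, (6) gives $|X'|\le bX$. The functions $f=wU$ and $g=vU$ therefore satisfy
$$|f|,|g|\le Me^{bs},\qquad M=\frac{\gamma X(0)}{1-\gamma}.\tag{12}$$
Let $F$ and $G$ be their primitives vanishing at $0$. Then $u=\xi(0)+(F-f)+G$.

Integration by parts gives $\mathbb EF^2=2\mathbb E(Ff)$, which is the classical isometry associated with the Hardy operator; cf. [13]. For $b<1/2$, it yields
$$\mathbb E(F-f)^2=\mathbb Ef^2\le\frac{M^2}{1-2b}.$$
The increments of $G$ are bounded by those of $Me^{bs}/b$. A variance is half the mean squared difference of two independent copies, so
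$$\operatorname{Var}G\le\frac{M^2}{b^2}\operatorname{Var}(e^{bs})=\frac{M^2}{(1-2b)(1-b)^2}.$$
The players close the initial distance $X(0)$ in the time $\mathbb EU$, so $X(0)\le(1+\gamma)\mathbb EU$. Together, these estimates give $\sqrt{\operatorname{Var}u}\le(2\gamma+O(\gamma^2))\,\mathbb EU$, uniformly over all lures. Finally,
$$(\mathbb EU)^2\le\mathbb E(U^2)=1+(\mathbb Eu)^2+\operatorname{Var}u .$$
Hence (11) is at most $1+2\gamma^2+O(\gamma^3)$.

*Lower bound as $\gamma\to0$.* Take $\xi(0)=0$ and $v=w=\gamma$. By (6), $u/\gamma\to2s-1$ pointwise. By (12), $|u|/\gamma\le(2s+1)e^{bs}/(1-\gamma)$, and $h\xi\to0$ for small $\gamma$. Dominated convergence gives
$$\mathbb Eu=\gamma+o(\gamma),\qquad \mathbb EU=1+\tfrac52\gamma^2+o(\gamma^2).$$
Thus (11) equals $1+2\gamma^2+o(\gamma^2)$. ∎

In the last lure the target never turns back, so a single stretch of coast can carry it.

**Corollary 2.** Let $\Omega$ be a fixed polygonal sea. If it is convex, then $\Gamma_\Omega(\gamma)\le1$ for all $\gamma$. Otherwise,
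$$\Gamma_\Omega(\gamma)=1+(2+o(1))\gamma^2\qquad(\gamma\to0).$$

*Proof.* The upper bounds follow from Theorems 1, 3 and 4. Let $\Omega$ be nonconvex, with a cape at the origin.

Lemma 4(ii) and the last step above give a simple lure with $v=\gamma$, $w>0$ and ratio $\rho=1+(2+o(1))\gamma^2$. Take $\gamma$ so small that $\gamma\rho\le1/2$.

Scale the lure down, and place it so that $T$ runs along the negative $x$-axis and reaches the cape at the final time $\tau$. Since $w>0$, the aim points lie behind $T$ on the same edge. Lemma 3 applies with $q'=q(t)$ and with $p^*$ close to the cape. Hence the team wins.

Let $p\in\Omega$ be covered, and consider a shortest route from $T_0$ to $p$, of length $l$. Suppose that the route stays in the neighborhood where $\Omega$ is a cone. Then it enters $\{y>0\}$ through the nonnegative $x$-axis, so $l\ge\gamma\tau+|p|$ and
$$\frac{l}{d_A(p)}\ge\frac{\gamma\tau+|p|}{|A_0|+|p|}\ge\frac{\gamma\tau}{|A_0|}=\gamma\rho .$$
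If the route leaves that neighborhood and the scale is small enough, then $l\ge|A_0-T_0|$. In that case $l/d_A(p)\ge1/2\ge\gamma\rho$. Therefore $\lambda\ge\rho$. ∎

**Remark 4.** To leading order for slow targets, one cape of any angle causes as large an error as the worst maze. For fast targets, the lure of Theorem 4 reverses once. Two lanes, one link and one spur thus let the target escape with arbitrarily large lateness as $\gamma\to1$.

## V. Conclusion

For point capture and an equally fast defender, this article has determined how far the escape test of [1] carries over to restricted waters. The test is exact on convex seas. Among polygonal seas and bounded seas without islands, it is exact on no others. On an arbitrary sea, lateness above $\Lambda(\gamma)$ guarantees capture, and no smaller threshold does. The excess $\Lambda(\gamma)-1$ is asymptotic to $2\gamma^2/(1-\gamma)$ at both ends of the speed range.

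Three questions are not settled here. They are exactness on seas with strictly convex islands, a closed form for $\Lambda(\gamma)$ at intermediate speeds, and the exact barrier in restricted waters for fixed positive radii.
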